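\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{A Short Proof That Iterative Pruning Improves Every Seed Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The provider of an Online Social Network (OSN) earns money from the users reached by a viral marketing campaign and pays for the traffic that they create. Its profit is therefore a difference of two submodular functions of the seed set. Tang, Tang and Yuan gave an iterative pruning algorithm for this objective. They proved that projecting any seed set onto the successive pruned lattices strictly raises its profit whenever the set changes. Their proof first shows that the lattices are nonempty, and then joins consecutive projections by chains of insertions and deletions. In this paper, we prove the full theorem without either step. We freeze the nodes that pruning has left undecided and take a most profitable completion. One inequality forces this completion to obey every pruning decision, so it must be the projection. The theorem, its equality case, its two corollaries and the nonemptiness of the lattices all follow from this observation. We also give a short proof that normalizing the weights never weakens the pruning.
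\end{abstract}

\section{Introduction}\label{sec:introduction}
A viral marketing campaign starts from a set of seed users and spreads along the links of an Online Social Network (OSN). Under the standard diffusion models, both the revenue and the expense of the OSN provider are submodular in the seed set. Maximizing a difference of submodular functions is hard in general \cite{IB12}, so it pays to settle as many nodes as possible before any search begins.

Tang, Tang and Yuan \cite{TTY} do this by iterative pruning. Their algorithm grows a set $A_t$ of nodes that must be selected and shrinks a set $B_t$ of nodes that may be selected. The main theorem behind their framework \cite[Theorem~1]{TTY} concerns the projections $S_t=(S\cap B_t)\cup A_t$ of an arbitrary seed set $S$. It states that $S_{t+1}$ is strictly more profitable than $S_t$ unless the two sets coincide. Pruning thus keeps all optimal solutions, and it also repairs the output of any heuristic that contradicts it.

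The proof in \cite{TTY} walks from $S_t$ to $S_{t+1}$ one node at a time. Most of its length goes into setting up the walk. One has to show that the pruning decisions never conflict, identify the nodes to insert and delete, and keep each intermediate set inside the current lattice.

In this paper, we replace the walk by an extremal choice. Among the sets that agree with $S$ on the undecided nodes, we take one of maximum profit. The familiar reason why an optimum survives pruning applies equally to this set, and the only candidate that survives is the projection. The resulting proof is a single induction with no auxiliary lemma. Its only hypothesis is that benefit and cost are submodular. We also shorten the proof of the companion theorem on normalization \cite[Theorem~2]{TTY}.

Section~\ref{sec:relatedWork} describes the earlier arguments, and Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:pruning} states the results and compares the proofs. Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

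\section{Related Work}\label{sec:relatedWork}

\textbf{Profit Maximization.}
Tang, Tang and Yuan applied iterative pruning first to a submodular profit \cite{TTY18} and then to a difference of submodular functions \cite{TTY}. Guo and Wu \cite{GW20} carried the former version over to integer lattices. The algorithm and the guarantees studied here are those of \cite{TTY}. Our contribution lies in the proofs.

\textbf{Submodular Optimization.}
For a single submodular function, lattice reduction by marginal gains was studied by Goldengorin \cite{Gol09} for maximization and by Iyer, Jegelka and Bilmes \cite{IJB13} for minimization. Mei, Zhao and Lu \cite{MZL15} extended it to quasi-submodular functions. They give three separate arguments, which show that the lattice stays nonempty (Lemma~5), that its two endpoints improve (Lemma~6), and that every maximizer survives (Theorem~2). Mei, Zhang and Lu \cite[proof of Theorem~2]{MZL16} compare a set with its projection through two telescoping sums. Our induction is the standard survival argument of \cite[Theorem~5.3]{IJB13} and \cite[Theorem~2]{MZL15}. What we add is the choice of the set to which it is applied, and this choice makes the other arguments unnecessary.

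\textbf{Partial Optimality and Dominance.}
A lattice whose projection strictly improves every point outside it is known as a \emph{strong autarky} \cite{BHT06,SH11}. Shekhovtsov \cite{She14} treats such projections, as well as dead-end elimination \cite{DMHL92}, as improving mappings. In that language, the proof in \cite{TTY} composes single-node improving mappings, whereas ours identifies the final set directly. For games, Apt \cite{Apt07} compares elimination procedures by passing to ``global'' versions of their operators. We borrow this idea for the normalization theorem.

\section{Problem Formulation}\label{sec:problem}
\subsection{Preliminaries}
Let $V$ be the finite set of users. We abbreviate $X\cup\{v\}$ to $X+v$ and $X\setminus\{v\}$ to $X-v$, and we write $[A,B]=\{X\colon A\subseteq X\subseteq B\}$. Two sets $X$ and $S$ \emph{agree on} $U$ if $X\cap U=S\cap U$. For $f\colon 2^V\to\mathbb{R}$, put
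\begin{equation*}
f(v\mid X)=f(X+v)-f(X-v).
\end{equation*}
This is the usual marginal gain of $v$ over $X-v$, and it is defined whether or not $v\in X$. The function $f$ is \emph{submodular} if
\begin{equation}\label{eq:sub}
f(v\mid X)\geq f(v\mid Y)\quad\text{for all } X\subseteq Y \text{ and } v\in V.
\end{equation}

\subsection{The Profit Maximization Problem}
Let $V_g(S)$ be the set of users that the seeds $S$ activate in a random outcome $g$ of the diffusion. For node weights $w\geq 0$, let
\begin{equation*}
\sigma_w(S)=\mathbb{E}\Big[\sum_{v\in V_g(S)}w(v)\Big].
\end{equation*}
As in \cite{TTY}, we consider diffusion models for which these functions are submodular. The Independent Cascade, Linear Threshold and triggering models are examples \cite{KKT03}. Benefit weights $b\geq0$ and cost weights $c\geq0$ define the benefit $\beta=\sigma_b$ and the cost $\gamma=\sigma_c$. The provider seeks to maximize the profit
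\begin{equation*}
\phi(S)=\beta(S)-\gamma(S).
\end{equation*}

\emph{Normalization} subtracts $\min\{b(v),c(v)\}$ from both weights of each node $v$. Let $\bar\beta$ and $\bar\gamma$ be the resulting benefit and cost, and let $\alpha=\sigma_{\min\{b,c\}}$. These three functions are submodular, and
\begin{equation}\label{eq:norm}
\beta=\bar\beta+\alpha,\qquad \gamma=\bar\gamma+\alpha.
\end{equation}
The network plays no further role in the proofs. In particular, none of the set functions has to be monotone or nonnegative.

\section{Iterative Pruning}\label{sec:pruning}
\subsection{Prune Search Space}
Given $A_t$ and $B_t$, call the nodes of $U_t=B_t\setminus A_t$ \emph{undecided}. Every node $v\in V$ has a pessimistic and an optimistic score,
\begin{align*}
\phi_t^-(v)&=\beta(v\mid B_t)-\gamma(v\mid A_t),\\
\phi_t^+(v)&=\beta(v\mid A_t)-\gamma(v\mid B_t).
\end{align*}
Iteration $t$ \emph{accepts} each undecided node with $\phi_t^-(v)>0$ and \emph{rejects} each undecided node with $\phi_t^+(v)<0$. Algorithm~\ref{alg:prune} is \cite[Algorithm~1]{TTY} in this notation.

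\begin{algorithm}[!h]
\caption{IterativePrune \cite{TTY}}\label{alg:prune}
$A_0\leftarrow\emptyset$, $B_0\leftarrow V$\;
\For{$t=0,1,2,\dots$}{
$A_{t+1}\leftarrow A_t\cup\{v\in U_t\colon \phi_t^-(v)>0\}$\;
$B_{t+1}\leftarrow B_t\setminus\{v\in U_t\colon \phi_t^+(v)<0\}$\;
\lIf{neither set changed}{\Return $(A_t,B_t)$}
}
\end{algorithm}

By construction, $A_t$ only grows, while $B_t$ and $U_t$ only shrink. Hence the algorithm stops. We denote its output by $(A^\ast,B^\ast)$ and let $(A_t,B_t)=(A^\ast,B^\ast)$ from then on. We do not assume that $A_t\subseteq B_t$, as this will be part of the conclusion.

Fix a seed set $S$, and suppose that the provider must follow $S$ on $U_t$ but is free to choose the other nodes. As long as its best choice lies in the current lattice, the two scores of each node enclose the true marginal profit of that node. The best choice must then contain the nodes accepted next and omit the nodes rejected next. After $t$ iterations, it is completely determined. This is part (i) of the following theorem. Part (ii) is \cite[Theorem~1]{TTY}.

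\begin{theorem}\label{thm:main}
Let $\beta$ and $\gamma$ be submodular, let $S\subseteq V$, and put $S_t=(S\cap B_t)\cup A_t$. For every $t\geq0$:
\begin{itemize}
\item[(i)] $S_t$ lies in $[A_t,B_t]$ and is the unique maximizer of $\phi$ among all subsets of $V$ that agree with $S$ on $U_t$;
\item[(ii)] $\phi(S_t)\leq\phi(S_{t+1})$, with equality exactly when $S_t=S_{t+1}$.
\end{itemize}
\end{theorem}

Part (i) includes $A_t\subseteq B_t$, which is the content of \cite[Lemma~2]{TTY}. Since $S$ itself is one of the competing sets, part (i) also gives both corollaries of \cite{TTY} directly.

\begin{corollary}\label{cor:improve}
Every $S\notin[A^\ast,B^\ast]$ has strictly smaller profit than $(S\cap B^\ast)\cup A^\ast$.
\end{corollary}

\begin{corollary}\label{cor:optima}
Every maximizer of $\phi$ lies in $[A^\ast,B^\ast]$.
\end{corollary}

\begin{example}
Let $V=\{v_1,v_2,v_3\}$, where each of $v_1$ and $v_2$ activates $v_3$ with certainty and there are no other edges. Take $b=(3,1,0)$ and $c=(0,0,2)$. In iteration $0$, the score intervals of the three nodes are $[1,3]$, $[-1,1]$ and $[-2,0]$, so $v_1$ is accepted. In iteration $1$, the intervals of $v_2$ and $v_3$ are $[1,1]$ and $[0,0]$, so $v_2$ is accepted and $U_2=\{v_3\}$.

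For $S=\emptyset$, the sets that agree with $S$ on $U_2$ are $\emptyset$, $\{v_1\}$, $\{v_2\}$ and $\{v_1,v_2\}$. Their profits are $0$, $1$, $-1$ and $2$, and the best of them is $S_2$. Inserting $v_2$ before $v_1$ would lose profit, so an improving walk from $S$ to $S_2$ has to be ordered correctly. Our proof only compares the best set with its neighbors.
\end{example}

The second theorem compares two runs of the algorithm. With the functions in \eqref{eq:norm}, it is \cite[Theorem~2]{TTY}.

\begin{theorem}\label{thm:norm}
Let $\bar\beta$, $\bar\gamma$ and $\alpha$ be submodular, and let $\beta=\bar\beta+\alpha$ and $\gamma=\bar\gamma+\alpha$. Use bars for the run of Algorithm~\ref{alg:prune} on $(\bar\beta,\bar\gamma)$. Then $A_t\subseteq\bar A_t\subseteq\bar B_t\subseteq B_t$ for all $t\geq 0$. In particular, $A^\ast\subseteq\bar A^\ast\subseteq\bar B^\ast\subseteq B^\ast$.
\end{theorem}

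\subsection{Discussions}
\textbf{Comparison of Proofs:}
The original proof of Theorem~\ref{thm:main}(ii) has five parts. They are an inductive lemma giving $A_t\subseteq B_t$, a seven-step set identity expressing $S_{t+1}$ through $S_t$, a chain of insertions, a chain of deletions, and an analysis of equality. The lemma and the two chains each invoke submodularity separately. Our proof has one induction and invokes submodularity once, in \eqref{eq:sandwich}. The set under examination never changes, so there are no intermediate sets to control. The decisions cannot conflict, because this set obeys all of them. The equality case is the uniqueness of the maximizer.

Part (i) is a rewording of the strong autarky property, and we do not claim it as a stronger guarantee. The point of the rewording is that it can be proved by the argument that earlier work spends on the survival of optima alone.

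For Theorem~\ref{thm:norm}, the original proof treats four set differences in turn, since a node may be decided in one run and undecided in the other. These cases disappear once we observe that retesting a decided node would reproduce its decision.

\textbf{Scope:}
The sampling analysis of \cite[Section~V]{TTY} is neither used nor reproved here. It needs an extra hypothesis, because the upper-tail bound quoted in its Lemma~1 does not hold for arbitrarily large deviations. In the notation of that section, take two isolated nodes with $(b,c)=(1,0.01)$ and $(0,0.99)$, and let $\theta_\beta=10^6$, $\theta_\gamma=1$ and $\delta=10^{-6}$. With probability $0.01$, the only cost sample is the first node. The estimated benefit and cost are then the same modular function, so $\tilde\mu=0$. The upper bound in \cite[Theorem~5]{TTY} evaluates to less than $0.984$, while the maximum profit is $0.99$. The pruning theorems are unaffected.

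\section{Conclusion}\label{sec:conclusion}
We have given a short proof that iterative pruning improves every seed set. The projection of a seed set is the only best way to complete its choices on the undecided nodes, and one induction establishes this fact. The improvement theorem of Tang, Tang and Yuan, its supporting lemma and its corollaries are immediate consequences. Their normalization theorem follows by comparing scores node by node.

\begin{thebibliography}{99}

\bibitem{Apt07}
K.~R. Apt, ``Relative strength of strategy elimination procedures,'' arXiv:0706.1617, 2007.

\bibitem{BHT06}
E.~Boros, P.~L. Hammer, and G.~Tavares, ``Preprocessing of unconstrained quadratic binary optimization,'' RUTCOR, Tech. Rep. RRR 10-2006, 2006.

\bibitem{DMHL92}
J.~Desmet, M.~De~Maeyer, B.~Hazes, and I.~Lasters, ``The dead-end elimination theorem and its use in protein side-chain positioning,'' \emph{Nature}, vol.~356, pp. 539--542, 1992.

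\bibitem{Gol09}
B.~Goldengorin, ``Maximization of submodular functions: Theory and enumeration algorithms,'' \emph{European Journal of Operational Research}, vol.~198, no.~1, pp. 102--112, 2009.

\bibitem{GW20}
J.~Guo and W.~Wu, ``Continuous profit maximization: A study of unconstrained DR-submodular maximization,'' arXiv:2004.05549, 2020.

\bibitem{IB12}
R.~Iyer and J.~Bilmes, ``Algorithms for approximate minimization of the difference between submodular functions, with applications,'' in \emph{Proc. UAI}, 2012, pp. 407--417.

\bibitem{IJB13}
R.~Iyer, S.~Jegelka, and J.~Bilmes, ``Fast semidifferential-based submodular function optimization,'' in \emph{Proc. ICML}, 2013. Numbering follows arXiv:1308.1006.

\bibitem{KKT03}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. ACM KDD}, 2003, pp. 137--146.

\bibitem{MZL16}
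J.~Mei, H.~Zhang, and B.-L. Lu, ``On the reducibility of submodular functions,'' in \emph{Proc. AISTATS}, 2016. arXiv:1601.00393.

\bibitem{MZL15}
J.~Mei, K.~Zhao, and B.-L. Lu, ``On unconstrained quasi-submodular function optimization,'' in \emph{Proc. AAAI}, 2015. Numbering follows arXiv:1408.4389.

\bibitem{She14}
A.~Shekhovtsov, ``Maximum persistency in energy minimization,'' arXiv:1404.3653, 2014.

\bibitem{SH11}
A.~Shekhovtsov and V.~Hlav\'a\v{c}, ``On partial optimality by auxiliary submodular problems,'' arXiv:1109.1149, 2011.

\bibitem{TTY18}
J.~Tang, X.~Tang, and J.~Yuan, ``Profit maximization for viral marketing in online social networks: Algorithms and analysis,'' \emph{IEEE Transactions on Knowledge and Data Engineering}, vol.~30, no.~6, pp. 1095--1108, 2018.

\bibitem{TTY}
J.~Tang, X.~Tang, and J.~Yuan, ``Towards profit maximization for online social network providers,'' in \emph{Proc. IEEE INFOCOM}, 2018. Numbering follows arXiv:1712.08963.

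\end{thebibliography}

\section*{APPENDIX}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Among the sets that agree with $S$ on $U_t$, let $X$ be any one of maximum profit. We show by induction that $A_k\subseteq X\subseteq B_k$ for $0\leq k\leq t$. This is clear for $k=0$. Assume it for some $k<t$, and let $v$ be accepted or rejected in iteration $k$. By \eqref{eq:sub} for $\beta$ and $\gamma$,
\begin{equation}\label{eq:sandwich}
\phi_k^-(v)\leq\phi(X+v)-\phi(X-v)\leq\phi_k^+(v).
\end{equation}
Since $v\notin U_t$, both $X+v$ and $X-v$ agree with $S$ on $U_t$, so $X$ is the more profitable of the two. Hence $v\in X$ if $v$ is accepted, and $v\notin X$ if $v$ is rejected. This completes the induction.

Thus $X$ lies in $[A_t,B_t]$ and agrees with $S$ on $B_t\setminus A_t$. That is, $X=S_t$, which proves (i). Since $S_t$ agrees with $S$ on $U_{t+1}\subseteq U_t$, part (i) for $t+1$ gives (ii).
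\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollaries~\ref{cor:improve} and~\ref{cor:optima}]
Take $t$ with $(A_t,B_t)=(A^\ast,B^\ast)$, and let $S\notin[A^\ast,B^\ast]$. By Theorem~\ref{thm:main}(i), we have $S\neq S_t$ and hence $\phi(S)<\phi(S_t)$. In particular, $S$ is not a maximizer.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:norm}]
The sets $A_t$ grow, the sets $B_t$ shrink, and $A_t\subseteq B_t$ by Theorem~\ref{thm:main}(i). So \eqref{eq:sub} gives, for all $v\in V$ and $k\leq t$,
\begin{equation*}
\phi_k^-(v)\leq\phi_t^-(v)\leq\phi_t^+(v)\leq\phi_k^+(v).
\end{equation*}
Both scores of an accepted node therefore stay positive, and both scores of a rejected node stay negative. Consequently, the updates can be written without reference to $U_t$:
\begin{equation}\label{eq:global}
\begin{aligned}
A_{t+1}&=\{v\in V\colon\phi_t^-(v)>0\},\\
B_{t+1}&=\{v\in V\colon\phi_t^+(v)\geq0\}.
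\end{aligned}
\end{equation}
All of this, including $\bar A_t\subseteq\bar B_t$, holds for the barred run too.

Suppose that $A_t\subseteq\bar A_t$ and $\bar B_t\subseteq B_t$, as is the case for $t=0$. For every $v\in V$,
\begin{align*}
\bar\phi_t^-(v)-\phi_t^-(v)
={}&\big[\bar\beta(v\mid\bar B_t)-\bar\beta(v\mid B_t)\big]\\
&+\big[\bar\gamma(v\mid A_t)-\bar\gamma(v\mid\bar A_t)\big]\\
&+\big[\alpha(v\mid A_t)-\alpha(v\mid B_t)\big],
\end{align*}
and each bracket is nonnegative by \eqref{eq:sub}. Exchanging $\bar\beta$ and $\bar\gamma$ on the right gives $\phi_t^+(v)-\bar\phi_t^+(v)$, which is nonnegative for the same reason. By \eqref{eq:global}, $A_{t+1}\subseteq\bar A_{t+1}$ and $\bar B_{t+1}\subseteq B_{t+1}$. The inclusions thus hold for all $t$, and in particular after both runs have stopped.
\end{IEEEproof}

\end{document}
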